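\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Conversions between Minimax Risk and Minimax Quantiles\\
for Interactive Statistical Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax quantiles were introduced because expected regret can hide rare failures. We determine how much it can hide in stochastic interactive problems with an arbitrary model class. Given the growth of the minimax risk, we find the largest possible minimax quantile up to constants, for every horizon, risk level and reward noise. With unit noise there is a transition at $\sqrt T$. Expected regret $T^\alpha$ with $\alpha\ge 1/2$ always gives regret $T^\alpha\log^{1-\alpha}(1/\delta)$ with probability $1-\delta$. For $\alpha<1/2$ the high-probability exponent is $1/(3-2\alpha)$, and finite-armed Gaussian bandits attain it. In particular, the minimax risk can be bounded while no algorithm has high-probability regret below $T^{1/3}$. With hidden rewards the exponent is $1/(2-\alpha)$. We also find the sharp conversion in the other direction. It transfers minimax-risk lower bounds to minimax quantiles, answering for regret a question of Bongole, Zamani, Oechtering and Skoglund.
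\end{abstract}

\section{Introduction}

Interactive problems such as bandits and episodic reinforcement learning (RL) are usually compared through their minimax risk $\MM_T$, the smallest worst-case expected regret over $T$ rounds \cite{ls}. An expectation says little about a single run. Ma et al.\ \cite{ma} therefore studied the minimax $(1-\delta)$-quantile in estimation. Bongole et al.\ \cite{bongole} brought this quantity, written $\MM_T(\delta)$ here, to the interactive statistical decision making (ISDM) framework of Chen et al.\ \cite{chen}. They relate the two criteria through Markov's inequality \cite[Thm.~1]{bongole}:
\begin{equation}\label{eq:markov}
\MM_T(\delta)\le \MM_T/\delta .
\end{equation}

Two questions remain. The first is whether the quantile can really be much larger than the risk. Particular algorithms are known to have poor tails, but in the standard examples an algorithm tuned to $\delta$ pays only a power of $\log(1/\delta)$. If this were always so, the two criteria would always have the same polynomial rate. The second is whether the quantile can be much smaller than the risk. If it cannot, existing lower bounds on expected regret are also lower bounds on typical regret. A local transfer of this kind is known in estimation \cite[Thm.~8]{ma}, and its extension to ISDM is left open in \cite{bongole}. We answer both questions for cumulative regret, with no assumption on the size or structure of the model class.

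Our contributions are as follows.
i.~We give a black-box conversion of expected-regret bounds into $\delta$-explicit quantile bounds (Theorem~\ref{thm:up}).
ii.~We show that it is optimal up to constants, at all horizons and all $\delta\le1/2$ (Theorem~\ref{thm:low}). Confidence can thus have a polynomial cost, and \eqref{eq:markov} can be tight over a polynomial range of $\delta$.
iii.~We give a conversion from quantiles back to expectation and show that it too is optimal (Theorems~\ref{thm:back} and~\ref{thm:backlow}).
iv.~We show that the polynomial cost already occurs in a union of two-armed Gaussian bandits (Theorem~\ref{thm:gauss}).

\section{Framework}

We work with ISDM problems whose loss is cumulative regret \cite{foster21,chen}. A \emph{problem} consists of a decision set $\Pi$ and a model class $\mathcal M$. Each $M\in\mathcal M$ has a mean reward function $f^M:\Pi\to[0,1]$, with supremum $f^\star$. In round $t$ a randomized algorithm $\ALG$ chooses $\pi_t\in\Pi$ and receives feedback $(y_t,o_t)\sim M(\pi_t)$. Here $y_t$ is a real number and $o_t$ is an arbitrary side observation. The loss of the transcript $X$ is
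\[
L(M,X)=\sum_{t=1}^T\bigl(f^\star-f^M(\pi_t)\bigr).
\]
The relation between the two criteria depends on how well the learner sees its own reward.

\begin{definition}[Noise Level]
A problem has noise level $\sigma\in[0,\infty)$ if, under every $M(\pi)$, the variable $y$ has mean $f^M(\pi)$ and variance at most $\sigma^2$. Noise level $\sigma=\infty$ imposes no condition on $y$.
\end{definition}

Gaussian bandits have $\sigma=1$, and episodic RL with returns in $[0,1]$ has $\sigma=1/2$. The case $\sigma=\infty$ covers hidden rewards, as in partial monitoring.

\begin{definition}[Minimax Risk and Minimax Quantile]
For horizon $T$ and $\delta\in(0,1)$,
\[
\MM_T:=\inf_{\ALG}\sup_{M}\EE^{M,\ALG}[L],\qquad
\MM_T(\delta):=\inf_{\ALG}\sup_{M}\inf\bigl\{r\ge0:\PP^{M,\ALG}(L>r)\le\delta\bigr\}.
\]
\end{definition}

The algorithm may depend on $T$ and $\delta$, and it need not be the same for the two criteria. Both quantities are nondecreasing in $T$. We describe their growth by a rate.

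\begin{definition}[Rate]
A rate is a nondecreasing function $R:[1,\infty)\to[1,\infty)$ such that $R(t)/t^\beta$ is nonincreasing for some $\beta\in[0,1)$. Given $R$ and $\sigma$, set
\[
\rho(n):=\min\{1,R(n)/n\},\qquad s(n):=\min\{n,\;R(n)+\sigma\sqrt n\}.
\]
\end{definition}

Constants, $\log(t+e^2)$ and $\sqrt{dt}$ with $d\ge1$ are rates. One may read $s(n)$ as the regret that can go unnoticed in a run of length $n$. The functions $\rho(n)$ and $s(n)/n$ are nonincreasing, while $n\rho(n)$ and $s(n)$ are nondecreasing and at least $1$. Hence
\begin{equation}\label{eq:basic}
\rho(n)\min\{t,n\}\le R(t)\qquad\text{for all }n,t\ge1 .
\end{equation}

\section{Main Results}

\noindent\textbf{Conventions.}
We write $\Lambda=\log(1/\delta)$, and $C$ denotes a universal constant. Our algorithms interleave several \emph{streams}, each of which is an algorithm that sees only its own feedback. The model is fixed, so we may regard the streams as generated in advance, independently and to their full length $n$. For stream $i$, let $G_i(t)$ be the regret and $S_i(t)$ the sum of the values $y$ over its first $t$ moves. If $\sigma<\infty$, then
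\[
W_i(t):=S_i(t)-tf^\star+G_i(t)
\]
is a martingale whose increments have conditional variance at most $\sigma^2$. In the lower bounds, \emph{Gaussian feedback} means that $y\sim\mathcal N(f^M(\pi),\sigma^2)$ independently of $o$. For $\sigma=\infty$ it means $y\equiv0$.

\subsection{From risk to quantiles.}

The worst-case minimax quantile turns out to be
\[
\Psi(T,\delta):=\min\Bigl\{\,T,\ \ \frac{R(T)}{\delta},\ \ \min_{n\in\{1,\dots,T\}}\bigl[\,T\rho(n)+\Lambda\, s(n)\,\bigr]\Bigr\}.
\]
The last term comes from splitting the horizon into runs of length $n$. Short runs learn less, which costs $T\rho(n)$. About $\Lambda$ runs may fail, and each failure costs $s(n)$ before it is noticed.

\begin{theorem}[Minimax risk $\Rightarrow$ minimax quantile]\label{thm:up}
If a problem has noise level $\sigma\in[0,\infty]$ and $\MM_t\le R(t)$ for all $t\le T$, then
\[
\MM_T(\delta)\le C\,\Psi(T,\delta)\qquad\text{for all }\delta\in(0,\tfrac12].
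\]
\end{theorem}

\begin{proof}
The first two terms of $\Psi$ follow from $L\le T$ and \eqref{eq:markov}. Fix $n\le T$ and put $s=s(n)$, $\mu=2n\rho(n)\le2s$, $b=200s$ and $k=\lceil16\Lambda+2T/n\rceil$. The streams are $k$ copies of a horizon-$n$ algorithm with worst-case expected regret at most $\mu$. Play ends after $T$ rounds, and is arbitrary if the streams run out earlier. Assume first that $s<n$, so that $\sigma^2n\le s^2$.

\emph{i) (the algorithm).} In stage $t=1,\dots,n$, every active stream makes its $t$-th move. Let $m(t)$ be a median of the $k$ current reward sums, where a stopped stream keeps its last sum. Stream $i$ is stopped if $|S_i(t)-m(t)|>40s$.

\emph{ii) (the median tracks the optimum).} Call stream $i$ good if $G_i(n)\le16s$ and $\max_t|W_i(t)|\le4s$. A good stream satisfies $|S_i(t)-tf^\star|\le20s$ for all $t$. By the inequalities of Markov and Kolmogorov, each stream is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good, except with probability $e^{-k/8}\le\delta/2$.

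On this event, induction on $t$ shows that $|m(t)-tf^\star|\le20s$ and that no good stream is stopped. The good streams therefore supply at least $kn/2\ge T$ moves. Moreover, stream $i$ makes at most
\[
\tau_i:=n\wedge\min\{t:|S_i(t)-tf^\star|>60s\}
\]
moves. Thus $L\le\sum_iY_i$, where the variables $Y_i:=G_i(\tau_i)$ are i.i.d.\ with mean at most $\mu$.

\emph{iii) (tail of one stream).} Drop the index $i$. For $j\ge1$ let $\theta_j$ be the first time that $G\ge jb$, so that $\{Y\ge jb\}=\{\theta_j\le\tau\}$. Suppose that $\theta_{j+1}\le\tau$. Between the times $\theta_j$ and $\theta_{j+1}-1$, the regret $G$ grows by at least $b-2$. Both times precede $\tau$, so $S(t)-tf^\star$ changes by at most $120s$. Hence $W$ grows by at least $78s$. By Kolmogorov's inequality, this has probability at most $78^{-2}<e^{-2}$ given the history at $\theta_j$. Since $\PP(Y\ge b)\le\mu/b$, we get $\PP(Y\ge jb)\le(\mu/b)e^{-2(j-1)}$. Therefore
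\begin{equation}\label{eq:mgf}
\EE e^{Y/b}\le1+(e-1)\frac\mu b+\sum_{j\ge1}e^{j+1}\,\PP(Y\ge jb)\le1+\frac{14\mu}{b}.
\end{equation}

\emph{iv) (summation).} If $s=n$, we never stop a stream and take $Y_i=G_i(n)\le b$, so \eqref{eq:mgf} still holds. In both cases, a Chernoff bound gives $\sum_iY_i\le14k\mu+b\log(2/\delta)$, except with probability $\delta/2$. Finally, $k\mu\le C(T\rho(n)+\Lambda s)$.
\end{proof}

\begin{remark}
Charging every stream the stopping threshold would give a bound of order $ks$. For $\sigma=1$ this is never below $\sqrt T$. Step iii) shows that only the few streams that go wrong pay the threshold, which is what allows rates below $\sqrt T$.
\end{remark}

\subsection{A matching lower bound.}

We next show that no method, black-box or not, improves on Theorem~\ref{thm:up}. We need a standard change of measure, in a form that loses little on rare events.

\begin{lemma}[Change of measure]\label{lem:com}
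Let $M_0$ and $M$ have Gaussian feedback with $\sigma\in(0,\infty]$ and the same side observations. Suppose that their means differ by $x$ on a set $B\subseteq\Pi$ and agree elsewhere. Fix an algorithm, let $E$ be the event that $B$ is played at least $w$ times, and put $v=wx^2/\sigma^2$. Then
\[
\PP^{M_0}(E)\le\PP^M(E)^{1-1/q}\,e^{(q-1)v/2}\qquad\text{for all }q>1.
\]
Moreover, $\PP^M(E)\le\delta$ implies $\PP^{M_0}(E)\le\delta\, e^{\sqrt{2\Lambda v}}$.
\end{lemma}

\begin{proof}
If $v=0$, the two laws coincide. Otherwise let $Z=d\PP^{M_0}/d\PP^M$ on the history stopped at the $w$-th play in $B$. Each such play multiplies $Z$ by a factor whose conditional $q$-th moment is $\exp(q(q-1)x^2/(2\sigma^2))$. Hence $\EE^MZ^q\le e^{q(q-1)v/2}$, and H\"older's inequality gives the first claim. For the second, take $q=1+\sqrt{2\Lambda/v}$.
\end{proof}

\begin{theorem}[Optimality of the conversion]\label{thm:low}
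For every rate $R$ and every $\sigma\in[0,\infty]$, there is a single problem with Gaussian feedback of noise level $\sigma$ such that $\MM_t\le R(t)$ for all $t$, and
\[
\MM_T(\delta)\ge c_\beta\,\Psi(T,\delta)\qquad\text{for all }T\ge1\text{ and }\delta\in(0,\tfrac12].
\]
The constant $c_\beta>0$ depends only on $\beta$.
\end{theorem}

\begin{proof}
The proof has six steps.

\emph{i) (the problem).} A decision is a pair $(u,\xi)$, where $u\in(0,1]$ and $\xi$ is a finite, possibly empty, string of numbers in $[0,1]$. There are two kinds of model, and every observation states the kind.

A \emph{lottery model} has parameters $z\in(0,1]$ and $n\ge1$. Its mean reward is $\rho(n)\one\{u=z\}$. Each observation shows $z$ with probability $1/n$.

A \emph{chain model} has a finite number $K$ of chains. Chain $i$ has a password $z_i\in[0,1]^{\mathbb N}$ and losses $\ell_i(1),\ell_i(2),\ldots\in[0,1]$, subject to
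\begin{equation}\label{eq:adm}
\frac1K\sum_{i=1}^K\sum_{l=1}^t\ell_i(l)\le R(t)\qquad\text{for all }t.
\end{equation}
The decision $(u,\xi)$ is a \emph{play of level $l$ on chain $i=\lceil Ku\rceil$} if $\xi$ consists of the first $l-1$ symbols of $z_i$. It then has mean reward $1-\ell_i(l)$ and shows the $l$-th symbol. All other decisions are \emph{invalid}. They have mean $0$ and show no symbol.

The class consists of all these models. A learner can draw $u$ uniformly and start with the empty string. In a chain model it follows that chain, and in a lottery model it plays $z$ once $z$ is shown. By \eqref{eq:adm} and \eqref{eq:basic}, this gives $\MM_t\le R(t)$.

\emph{ii) (choice of scale).} Fix an algorithm and $r$ such that $\PP^M(L>r)\le\delta$ for all $M$. Consider the lottery with $n_1=\max\{2,4T/\Lambda\}\le6T$ and uniform $z$. With probability $(1-1/n_1)^T\ge\sqrt\delta>\delta$, the point $z$ is never shown and so is never played. Therefore
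\begin{equation}\label{eq:lottery}
r\ge T\rho(n_1)\ge\tfrac16\min\{T,R(T)\}\ge\tfrac16\,\delta\,\Psi .
\end{equation}
This proves the theorem when $\Lambda$ is below any constant depending on $\beta$. So let $\Lambda\ge20$ be large. Suppose, for a contradiction, that $r\le\epsilon\Psi/2$, where $\epsilon=\epsilon(\beta)\le2^{-10}$ is small.

Let $n$ be the largest integer with $T\rho(n)\ge256r$. It exists because $\rho(1)=1$ and $\rho\to0$, and it satisfies $T\rho(n)<512r$. By \eqref{eq:lottery} we have $\rho(n)\ge256\rho(n_1)$. Hence $n\le n_1/256$, which forces $n\le T/\Lambda$. Using $s(n)\le n\rho(n)+\min\{n,\sigma\sqrt n\}$, we get $\Psi\le1024r+\Lambda\min\{n,\sigma\sqrt n\}$. Consequently,
\begin{equation}\label{eq:small}
r\le\epsilon\Lambda\min\{n,\sigma\sqrt n\}\qquad\text{and}\qquad r\le\epsilon R(T)/\delta .
\end{equation}
For $\sigma=0$ this is already a contradiction, so assume $\sigma>0$.

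\emph{iii) (the learner must use long runs).} Take $K\ge8T^2\log(T/\delta)$ chains, each with losses $\ell_0(l)=\frac12\rho(n)\one\{l\le n\}$. By \eqref{eq:basic}, this uses at most half of the budget in \eqref{eq:adm}. Let $\PP_0$ be the law of the interaction when the password symbols are i.i.d.\ uniform, and let $N_i$ be the number of plays on chain $i$. A symbol that has not been shown is guessed with probability zero. So, almost surely, the $j$-th play on a chain has level at most $j$.

With probability at least $1/2$ we have $L\le r$. In that case at most $r\le T/4$ decisions are invalid, and $\sum_i\min\{N_i,n\}\le2r/\rho(n)\le T/4$. The chains with $N_i\ge n$ then receive at least $T/2$ plays. Put $w_0=n\lceil\Lambda/20\rceil$, so that $\Lambda n/20\le w_0\le\Lambda n/10\le T/10$. At least one of the following events has $\PP_0$-probability $1/4$ or more:
\[
E_{\rm med}:\ \sum_{i:\,n\le N_i\le w_0}N_i\ge\frac T4,
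\qquad\qquad
E_{\rm long}:\ \sum_{i:\,N_i>w_0}N_i\ge\frac T4 .
\]

\emph{iv) (hidden defects).} Let $w\in[w_0,T]$ be an integer and put $x=2r/w$. By \eqref{eq:small}, $x\le40\epsilon\le1/2$. Let $\omega_1,\dots,\omega_K\in\{0,\dots,T\}$ be i.i.d., independent of the interaction under $\PP_0$, and such that
\begin{equation}\label{eq:budget}
x\,\EE\min\{t,\omega_1\}\le R(t)/4\qquad\text{for all }t.
\end{equation}
We claim that
\begin{equation}\label{eq:key}
P:=\PP_0\Bigl(\sum_i\min\{N_i,\omega_i\}\ge w\Bigr)
\le2\delta\exp\Bigl(3\epsilon\sqrt{\Lambda^3n/w}\Bigr)\le2e^{-0.9\Lambda}.
\end{equation}

To see this, consider the model with losses $\ell_i(l)=\ell_0(l)+x\one\{l\le\omega_i\}$. By Hoeffding's inequality, it violates \eqref{eq:adm} with probability at most $Te^{-K/(8T^2)}\le\delta$. Otherwise it belongs to the class and has $f^\star=1$. Let $B$ be the set of plays of level at most $\omega_i$ on chain $i$, over all $i$. Playing $B$ at least $w$ times costs at least $2r$, so it has probability at most $\delta$ in this model. Apply Lemma~\ref{lem:com} for fixed $\omega$ and fixed passwords, with
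\[
v=\frac{4r^2}{w\sigma^2}\le\frac{4\epsilon^2\Lambda^2n}{w},
\]
and then average. Under $\PP_0$, the set $B$ is played at least $\sum_i\min\{N_i,\omega_i\}$ times. This gives the first inequality in \eqref{eq:key}, and $w\ge\Lambda n/20$ gives the second. It remains to find $w$ and a law for $\omega_1$ that violate \eqref{eq:key}.

\emph{v) (medium runs meet many defects).} Suppose that $\PP_0(E_{\rm med})\ge1/4$. Take $w=w_0$ and $m=\lfloor T/(8w_0)\rfloor\ge T/(16w_0)$, and let
\[
\PP(\omega_1\ge l)=\frac1m\min\Bigl\{1,\frac{n^2}{l^2}\Bigr\},\qquad1\le l\le T.
\]
Then $x\,\EE\min\{t,\omega_1\}\le(2x/m)\min\{t,n\}$, and $2x/m\le64r/T\le\rho(n)/4$. So \eqref{eq:budget} holds by \eqref{eq:basic}.

Condition on an outcome in $E_{\rm med}$. Sort the chains with $n\le N_i\le w_0$ by decreasing $N_i$, and cut the list into consecutive groups of $m$. Let $\nu_g$ be the smallest count in the $g$-th complete group. Then $T/4\le mw_0+m\sum_g\nu_g$, so $\sum_g\nu_g\ge w_0$. We can therefore select groups whose values $\nu_g$ have a sum in $[w_0,2w_0]$. Independently of the other groups, group $g$ contains a chain with $\omega_i\ge\nu_g$ with probability at least
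\[
1-e^{-n^2/\nu_g^2}\ge\frac{n^2}{2\nu_g^2}\ge e^{-2\nu_g/n}.
\]
If this happens in all selected groups, then $\sum_i\min\{N_i,\omega_i\}\ge w_0$. Hence $P\ge\frac14e^{-4w_0/n}\ge\frac14e^{-0.4\Lambda}$, which contradicts \eqref{eq:key}.

\emph{vi) (long runs meet one defect).} Suppose that $\PP_0(E_{\rm long})\ge1/4$. Let $w$ range over the numbers $2^jw_0\le T$ with $j\ge0$, and put $J_w=|\{i:N_i\ge w\}|$. Then $\sum_ww\,\EE_0J_w\ge T/32$. The weights
\[
\kappa_w:=w_0/w+(w/T)^{1-\beta}
\]
have a sum bounded in terms of $\beta$. So some $w$ satisfies $w\,\EE_0J_w\ge a\kappa_wT$, where $a=a(\beta)>0$.

For this $w$, let $\omega_1=w$ with probability $p=w\rho(w)/(512r)$, and $\omega_1=0$ otherwise. Condition \eqref{eq:budget} follows from \eqref{eq:basic}. Also $pT/w\le T\rho(n)/(512r)\le1$, so $p\le1$ and $pJ_w\le1$. Therefore
\[
P\ge\EE_0\bigl[1-(1-p)^{J_w}\bigr]\ge\frac p2\,\EE_0J_w\ge\frac{a\,\kappa_wT\rho(w)}{1024\,r}.
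\]
If $w\le\Lambda^3n$, then $\kappa_w\ge\Lambda^{-3}$ and $\rho(w)\ge\Lambda^{-3}\rho(n)$. This gives $P\ge a\Lambda^{-6}/4$, which contradicts \eqref{eq:key} for large $\Lambda$.

If $w>\Lambda^3n$, then $\rho(w)<256r/T<1$, so $\rho(w)=R(w)/w$. Hence
\[
\kappa_wT\rho(w)\ge(T/w)^\beta R(w)\ge R(T)\ge r\delta/\epsilon .
\]
This gives $P\ge a\delta/(1024\epsilon)$, whereas \eqref{eq:key} gives $P\le2\delta e^{3\epsilon}$. For small $\epsilon$ this is again a contradiction.
\end{proof}

For polynomial rates, the two theorems give explicit exponents.

\begin{corollary}[Worst-case minimax quantile]\label{cor:exp}
Let $\alpha\in[0,1)$ and $e^{-T}\le\delta\le1/2$. Among problems of noise level $\sigma$ with $\MM_t\le t^\alpha$ for all $t$, the largest value of $\MM_T(\delta)$ is, up to constants depending on $\alpha$,
\[
\min\Bigl\{\frac{T^\alpha}{\delta},\ T^\gamma\log^{1-\gamma}\frac1\delta\Bigr\},
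\qquad
\gamma=\begin{cases}
\alpha, & \sigma=0,\\
\alpha, & \sigma=1,\ \alpha\ge1/2,\\
1/(3-2\alpha), & \sigma=1,\ \alpha<1/2,\\
1/(2-\alpha), & \sigma=\infty .
\end{cases}
\]
\end{corollary}

\begin{proof}
In the four cases, $s(n)$ has order $n^\alpha$, $n^\alpha$, $\sqrt n$ and $n$. Balance $Tn^{\alpha-1}$ against $\Lambda s(n)$.
\end{proof}

\begin{remark}
Take $\alpha=0$ and $\sigma=1$. One fixed problem has $\MM_T\le1$ for all $T$, while $\MM_T(1/T)$ has order $T^{1/3}\log^{2/3}T$. In the same problem, $\MM_T(\delta)$ has order $1/\delta$ for $T^{-1/3}\le\delta\le1/2$. Thus \eqref{eq:markov} is tight on this whole range, even though the algorithm is chosen anew for each $\delta$. With hidden rewards, a gap appears at every rate. For instance, $\sqrt T$ becomes $T^{2/3}$.
\end{remark}

\subsection{From quantiles to risk.}

An algorithm that fails with a fixed probability $\delta$ may have expected regret $\delta T$. Observed rewards allow this to be repaired. The cost is described by the same function $s$, through
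\[
\Phi(T):=\sum_{t=1}^T\frac{s(t)}t\ \le\ 2\sigma\sqrt T+\sum_{t=1}^T\frac{R(t)}t .
\]

\begin{theorem}[Minimax quantile $\Rightarrow$ minimax risk]\label{thm:back}
Let $\delta\in(0,1)$. If a problem has noise level $\sigma$ and $\MM_t(\delta)\le R(t)$ for all $t\le T$, then
\[
\MM_T\le C(1-\delta)^{-3/2}\,\Phi(T).
\]
\end{theorem}

\begin{proof}
Put $p=1-\delta$ and $k=\lceil4/p\rceil$. Play in phases $j=0,\dots,\lfloor\log_2T\rfloor$, stopping after $T$ rounds. Phase $j$ has length $n=2^j$. Write $s=s(n)$, and let $a_j$ be the expected regret of the full phase. We show that
\begin{equation}\label{eq:rec}
a_j\le\tfrac12a_{j-1}+Cp^{-3/2}s(2^j),\qquad a_{-1}:=0 .
\end{equation}
Summing \eqref{eq:rec} proves the theorem, because $s(2^j)\le2\sum_{2^{j-1}<t\le2^j}s(t)/t$. If $s=n$, as happens for $j=0$, arbitrary play satisfies \eqref{eq:rec}. So assume $s=R(n)+\sigma\sqrt n$.

\emph{i) (the algorithm).} Draw $\hat\pi$ uniformly from the $n/2$ decisions made in the previous phase. Its gap $\hat g=f^\star-f^M(\hat\pi)$ has mean $2a_{j-1}/n$. We use $k+2$ streams. The first $k$ are copies of a horizon-$n$ algorithm whose regret is at most $2R(n)$ with probability at least $p$. The last two always play $\hat\pi$.

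Put $b=(2+\sqrt{2/p})\,s$. A stream that has made $t$ moves has index $(S_i(t)+b)/t$, read as $+\infty$ for $t=0$. In every round, a stream with the largest index moves.

\emph{ii) (regret in terms of the indices).} Define
\[
D_i:=\max_{1\le t\le n}\Bigl(f^\star-\frac{S_i(t)+b}t\Bigr)_+,\qquad D:=\min_iD_i .
\]
Every move is made by a stream whose index is at least $f^\star-D$. Suppose stream $i$ makes $N_i$ moves. Applying this fact to its last move gives $G_i(N_i)\le1+b+DN_i+\max_t|W_i(t)|$. By Doob's inequality, $\EE\max_t|W_i(t)|\le2s$. Hence
\begin{equation}\label{eq:phase}
a_j\le n\,\EE D+(k+2)(b+3s).
\end{equation}

\emph{iii) (size of $D$).} A copy has $D_i=0$ if $G_i(n)\le2s$ and $\max_t|W_i(t)|\le s\sqrt{2/p}$. This has probability at least $p/2$. So all $k$ copies have $D_i>0$ with probability at most $e^{-2}<1/4$.

Now condition on $\hat\pi$ and take one of the last two streams. If $D_i>\hat g+u$ with $u>0$, then $|W_i(t)|>b+ut$ for some $t$. Kolmogorov's inequality on the ranges $m\le t<2m$ gives
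\[
\PP(D_i>\hat g+u\mid\hat\pi)\le\sum_{m=1,2,4,\dots}\frac{2m\sigma^2}{(b+um)^2}\le\frac{8\sigma^2}{bu}\le\frac{8s}{nu}.
\]
The streams are independent given $\hat\pi$. Therefore
\[
\EE D\le\frac14\Bigl(\EE\hat g+\int_0^\infty\min\Bigl\{1,\frac{8s}{nu}\Bigr\}^2du\Bigr)=\frac{a_{j-1}}{2n}+\frac{4s}n .
\]
Substituting this into \eqref{eq:phase} gives \eqref{eq:rec}.
\end{proof}

Read in reverse, Theorem~\ref{thm:back} is a transfer of lower bounds of the kind asked for in \cite{bongole}. It does not depend on how the bound on the risk was proved.

\begin{corollary}[Risk lower bound $\Rightarrow$ quantile lower bound]\label{cor:transfer}
For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If a problem of noise level $\sigma$ satisfies $\MM_T\ge C_\delta(\sigma\sqrt T+\log2T)$, then
\[
\MM_T(\delta)\ge\frac{\MM_T}{C_\delta\log2T}.
\]
If also $\MM_t\le A(t/T)^\alpha\,\MM_T$ for all $t\le T$, with $\alpha\in(0,1)$, then
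\[
c\,\MM_T\le\MM_T(\delta)\le\MM_T/\delta,\qquad c=c(\delta,\alpha,A)>0 .
\]
\end{corollary}

\begin{proof}
Let $q=\MM_T(\delta)$. By monotonicity in the horizon, Theorem~\ref{thm:back} applies with $R\equiv1+q$. This gives the first claim.

For the second, \eqref{eq:markov} also bounds $\MM_t(\delta)$ by $A(t/T)^\alpha\MM_T/\delta$. Taking the geometric mean of the two bounds, we may use $R(t)=1+\sqrt{qA\MM_T/\delta}\,(t/T)^{\alpha/2}$. Then
\[
\Phi(T)\le C\bigl(\sigma\sqrt T+\log2T+\alpha^{-1}\sqrt{qA\MM_T/\delta}\bigr).
\]
For $C_\delta$ large, the first two terms contribute at most $\MM_T/2$ to the bound of Theorem~\ref{thm:back}. Solving for $q$ finishes the proof.
\end{proof}

The next result shows that neither the threshold $\sigma\sqrt T$ nor the logarithm in the first claim can be removed in general.

\begin{theorem}[Optimality of the reverse conversion]\label{thm:backlow}
For every $\delta\in(0,1)$, rate $R$, noise level $\sigma$ and horizon $T$, some problem of noise level $\sigma$ has $\MM_t(\delta)\le R(t)$ for all $t$ and $\MM_T\ge c_\delta\,\Phi(T)$. The constant $c_\delta>0$ depends only on $\delta$.
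\end{theorem}

\begin{proof}
We have $\Phi(T)\le2\min\{T,\sigma\sqrt T\}+\sum_{n\le T}\rho(n)$, and we treat the two terms separately.

\emph{i) (the noise term).} Let $\sigma>0$. Take $K=\lceil1/\delta\rceil$ arms with Gaussian feedback, all of mean $1$ except at most one. Committing to a uniformly random arm shows that $\MM_t(\delta)=0$.

When all means equal $1$, some arm is played at least $\lceil T/K\rceil$ times with probability at least $1/K$. Lower its mean by $x=\min\{1,\sigma/\sqrt T\}$. By Lemma~\ref{lem:com} with $q=2$, the event keeps probability at least $1/(eK^2)$. Hence $\MM_T\ge xT/(eK^3)$.

\emph{ii) (a search problem).} For the other term, rewards are noiseless. Put $\bar R(n)=n\rho(n)$, $\bar R(0)=0$ and $h(n)=\lfloor\bar R(n)\rfloor$. The decisions are a safe arm, search arms indexed by $m\ge1$, and guesses in $[0,1]$. In the null model, the safe arm has mean $1/2$ and all other decisions have mean $0$. Model $(z,n)$ differs in two ways. The guess $z$ has mean $(1+\rho(n))/2$, and each play of a search arm $m\ge n$ shows $z$ with probability $1-e^{-\Lambda/h(m)}$.

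At horizon $t$, play search arm $t$ for $h(t)$ rounds. Then play $z$ if it was shown, and the safe arm otherwise. If $n\le t$, the search succeeds with probability $1-\delta$, and the regret is then at most $h(t)$. If $n>t$, or in the null model, the regret is at most $(h(t)+t\rho(t))/2$. Thus $\MM_t(\delta)\le R(t)$.

\emph{iii) (its risk).} Let an algorithm have worst-case expected regret $V$ at horizon $T$. Let $n_m$ be its expected number of plays of search arm $m$ in the null model, so that $\sum_mn_m\le2V$. Put $H_n=\sum_{m\ge n}n_m/h(m)$.

In model $(z,n)$ with uniform $z$, the run agrees with the null run until $z$ is shown. By Jensen's inequality, $z$ is never shown with probability at least $e^{-\Lambda H_n}$. The regret is then at least $T\rho(n)/2$. Hence $\Lambda H_n\ge\varphi(n):=\log_+(T\rho(n)/(2V))$. With $d_n=\bar R(n)-\bar R(n-1)\ge0$, it follows that
\begin{equation}\label{eq:parts}
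\sum_{n\le T}d_n\varphi(n)\le\Lambda\sum_mn_m\frac{\bar R(m)}{h(m)}\le4\Lambda V .
\end{equation}
If $\varphi(T)\le1$, then $\bar R(T)\le2eV$. Otherwise \eqref{eq:parts} gives $\bar R(T)\le4\Lambda V$.

The terms with $\rho(n)<2V/T$ contribute at most $2V$ to $\sum_{n\le T}\rho(n)$. The others form an initial segment, on which $\rho(1)=d_1$ and, for $n\ge2$,
\[
\rho(n)=d_n+(n-1)\bigl(\rho(n-1)-\rho(n)\bigr)\le d_n+\bar R(n-1)\bigl(\varphi(n-1)-\varphi(n)\bigr).
\]
Summation by parts and \eqref{eq:parts} bound their total by $\bar R(T)+4\Lambda V$. Hence $\sum_{n\le T}\rho(n)\le C(1+\Lambda)V$.
\end{proof}

\section{Relation to Prior Works}

Lower bounds on minimax quantiles are developed in \cite{ma,esposito} for estimation and in \cite{bongole,bongole2} for ISDM. Those tools start from a hard family of models. Corollary~\ref{cor:transfer} needs only the values of the minimax risk. It also needs no localization, which distinguishes it from \cite[Thm.~8]{ma}.

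The Decision--Estimation Coefficient \cite{foster21,foster23,chen} gives general lower bounds and high-probability upper bounds on regret. These differ by an estimation complexity such as $\log|\mathcal M|$, so they do not compare the two criteria for large classes. Our bounds contain no such term.

Many works show that an algorithm with small instance-dependent expected regret can, or must, have heavy regret tails \cite{ams,fan,slzz}; see also \cite[Ch.~17]{ls}. These results concern one algorithm that is judged by both criteria. Theorems~\ref{thm:low} and~\ref{thm:gauss} separate the minimax values themselves, so they also apply to algorithms designed only for the given $\delta$. We know of no earlier polynomial separation of this kind for stochastic bandits.

Several ingredients are borrowed. Amplifying confidence through the median of independent runs is classical \cite{ny,hs}. The index rule in Theorem~\ref{thm:back} is a form of regret balancing \cite{app,pdgb}, and a bonus that decays like $1/t$ appears in \cite{slzz}. Regret balancing over independent copies yields high-probability bounds for rates of at least $\sqrt T$, up to logarithmic factors, but its overhead is itself of order $\sqrt T$. The chain models make restarting the learner's only option, in the spirit of the restart problem of \cite{lsz}. Bounded regret with a known optimal mean and gap, which we use below, is studied in \cite{bpr}.

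\section{A Union of Two-armed Gaussian Bandits}

The problem in Theorem~\ref{thm:low} uses side observations and infinitely many decisions. Neither is needed for the exponent $1/(3-2\alpha)$ if the class may depend on the horizon.

Fix $\alpha\in[0,1/2)$ and put $n=\lceil T^{2/(3-2\alpha)}\rceil$, $g=n^{-\alpha}$ and $x=n^{-1/2}$. There are $n$ pairs of arms and one default arm. Rewards are Gaussian with unit variance, and there is no other feedback. The default arm has mean $1-n^{\alpha-1}$. Each pair has means $1$ and $1-g$, in an unknown order. In at most one pair, the better mean is $1-x$ instead of $1$.

\begin{theorem}\label{thm:gauss}
For all sufficiently large $T$, this bandit satisfies
\[
\MM_t\le42\,t^\alpha\quad\text{for all }t\le T,\qquad\text{and}\qquad\MM_T(1/T)\ge\tfrac1{300}\,T^{1/(3-2\alpha)} .
\]
\end{theorem}

\begin{proof}
Take $T$ so large that $x\le g/4$ and $T\le n^{3/2-\alpha}\le2T$.

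\emph{i) (risk).} For $t\le n$, the default arm has regret $tn^{\alpha-1}\le t^\alpha$. For $n<t\le T$, choose one pair uniformly at random. Within it, always play the arm whose past values $y-1+g/2$ have the larger sum.

The sum of the better arm is a Gaussian random walk with drift at least $g/4$. Its all-time minimum $-Z$ satisfies $\PP(Z\ge z)\le e^{-gz/2}$. The worse arm has drift $-g/2$, and it is played again only while its sum is at least $-Z$. Splitting according to whether $Z\ge gj/4$, its expected number of plays is at most
\[
1+\sum_{j\ge1}\bigl(e^{-g^2j/8}+e^{-g^2j/32}\bigr)\le41/g^2 .
\]
The expected regret is therefore at most $41/g+Tx/n\le41n^\alpha+1$.

\emph{ii) (few pairs can be learned).} Let $c=1/300$ and $r=c\sqrt n$. Suppose that some algorithm has $\PP^M(L>r)\le1/T$ for all $M$. Draw the orders of the pairs independently and uniformly, with no lowered mean. Then $\EE L\le r+1\le2r$.

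Let $\lambda_i$ be the log-likelihood ratio between the two orders of pair $i$. Call the pair \emph{open} until $|\lambda_i|\ge1$ for the first time, and \emph{closed} afterwards. A play in an open pair hits the worse arm with posterior probability at least $1/(1+e)>1/4$. So the number $N$ of plays in open pairs satisfies $\EE N\le8r/g\le16cT$.

Given the orders, each play in pair $i$ adds a $\mathcal N(\pm g^2/2,g^2)$ variable to $\lambda_i$. While the pair is open, this raises $\lambda_i^2$ by at most $3g^2$ in conditional expectation. The expected number of closed pairs is thus at most $3g^2\,\EE N\le24gr\le48cT/n$.

In expectation, the default arm is played at most $2rn^{1-\alpha}\le4cT$ times, and the worse arms at most $2r/g\le4cT$ times. By Markov's inequality, the following holds with probability at least $1-48c-96c\ge1/2$. At least $T/2$ plays go to the better arms of closed pairs, and at most $T/(2n)$ pairs are closed. Some better arm is then played at least $n$ times.

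\emph{iii) (one lowered mean).} By averaging, there are fixed orders and a fixed better arm that is played at least $n$ times with probability at least $1/(2n)$. Lower the mean of this arm by $x$. In the new model, the same event costs at least $\sqrt n>r$, so it has probability at most $1/T$. Lemma~\ref{lem:com} with $v=1$ gives
\[
\frac1{2n}\le\frac1T\,e^{\sqrt{2\log T}} .
\]
This fails for large $T$, because $2/(3-2\alpha)<1$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:up}, the lower bound is tight up to a factor $\log^{2/3}T$. For $\alpha=0$ the mechanism is simple. Spreading the rounds over $k$ pairs costs about $k$, since each pair must be learned. A lowered mean can then hide a regret of about $\sqrt{T/k}$. Expected regret can ignore the lowered pair, since it is rarely chosen, and so $k=1$ suffices. A high-probability guarantee must balance the two costs, which gives $T^{1/3}$.
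\end{remark}

\section{Conclusion and Future Work}

We have determined, up to constants, the worst-case relation between the minimax risk and the minimax quantiles of regret in both directions. With observed rewards and regularly growing regret above $\sqrt T$, the two criteria agree at every fixed risk level, and higher confidence costs only a power of $\log(1/\delta)$. Below $\sqrt T$, or with hidden rewards, they can differ polynomially.

Three questions remain open. Theorems~\ref{thm:back} and~\ref{thm:backlow} match only up to factors depending on $\delta$, and the sharp dependence is unknown. The algorithm of Theorem~\ref{thm:up} is tuned to $\delta$, and one may ask which quantile curves a single algorithm can always achieve. Finally, our hard classes were built for the purpose, and it would be useful to identify structural conditions that rule out a polynomial gap at fast rates.

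\begin{thebibliography}{99}

\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}, Cambridge University Press, 2020.

\bibitem{ma} T. Ma, K. A. Verchand, and R. J. Samworth, ``High-probability minimax lower bounds,'' arXiv:2406.13447, 2024.

\bibitem{bongole} R. Bongole, A. Zamani, T. J. Oechtering, and M. Skoglund, ``Risk level dependent minimax quantile lower bounds for interactive statistical decision making,'' arXiv preprint, October 2025.

\bibitem{chen} F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, ``Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability,'' in \emph{NeurIPS}, 2024.

\bibitem{foster21} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, ``The statistical complexity of interactive decision making,'' arXiv:2112.13487, 2021.

\bibitem{esposito} A. R. Esposito, ``Minimax quantile bounds via information measures,'' arXiv:2608.20857, 2026.

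\bibitem{bongole2} R. Bongole, A. Zamani, T. J. Oechtering, and M. Skoglund, ``Minimax quantile lower bounds for interactive statistical decision making with privacy,'' arXiv:2606.23096, 2026.

\bibitem{foster23} D. J. Foster, N. Golowich, and Y. Han, ``Tight guarantees for interactive decision making with the decision-estimation coefficient,'' in \emph{COLT}, 2023.

\bibitem{ams} J.-Y. Audibert, R. Munos, and C. Szepesv\'ari, ``Exploration--exploitation tradeoff using variance estimates in multi-armed bandits,'' \emph{Theoretical Computer Science}, vol.~410, 2009.

\bibitem{fan} L. Fan and P. W. Glynn, ``The fragility of optimized bandit algorithms,'' arXiv preprint, 2021.

\bibitem{slzz} D. Simchi-Levi, Z. Zheng, and F. Zhu, ``A simple and optimal policy design for online learning with safety against heavy-tailed risk,'' in \emph{NeurIPS}, 2022.

\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

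\bibitem{hs} D. Hsu and S. Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016.

\bibitem{app} Y. Abbasi-Yadkori, A. Pacchiano, and M. Phan, ``Regret balancing for bandit and RL model selection,'' arXiv preprint, 2020.

\bibitem{pdgb} A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett, ``Regret bound balancing and elimination for model selection in bandits and RL,'' arXiv preprint, 2020.

\bibitem{lsz} M. Luby, A. Sinclair, and D. Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Information Processing Letters}, vol.~47, 1993.

\bibitem{bpr} S. Bubeck, V. Perchet, and P. Rigollet, ``Bounded regret in stochastic multi-armed bandits,'' in \emph{COLT}, 2013.

\end{thebibliography}

\end{document}
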